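# Learning sums of diverse features by gradient-based training: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the additive model $f_*(x)=M^{-1/2}\sum_{m=1}^M f_m(\langle v_m,x\rangle)$ on Gaussian inputs in $\mathbb R^d$, with nearly orthogonal features $v_m$ and unknown polynomial links of information exponent $p>2$. Oko, Song, Suzuki and Wu showed that layer-wise training of a two-layer network learns $f_*$ from $\tilde O(Md^{p-1})$ samples. We give a short, self-contained proof, in which one drift estimate and one martingale bound replace their three-phase analysis of SGD. The proof also removes the restriction $M\lesssim\sqrt d$ and sharpens the LASSO rate. The original statement does not say how small the target error $\varepsilon$ may be. We prove it for all $\varepsilon\ge1/\mathrm{polylog}(d)$, show that it is false beyond this range, and give corrected rates for smaller errors.

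## 1 Introduction

Suppose that we observe noisy values of

$$f_*(x)=\frac1{\sqrt M}\sum_{m=1}^M f_m(\langle v_m,x\rangle)\tag{1}$$

at standard Gaussian inputs in $\mathbb R^d$. The polynomial links $f_m$ and the nearly orthogonal unit vectors $v_m$ are unknown, and the number of tasks $M$ may grow with $d$. The main theorem of Oko, Song, Suzuki and Wu [OSSW24, Theorem 1] says that a two-layer network learns (1) from $\tilde O(Md^{p-1})$ samples, where $p$ is the lowest Hermite degree of the links. The first layer is trained by online SGD, and the second by ridge regression or LASSO.

Most of their proof is spent showing that neurons *localize*, that is, approach individual features $v_m$. There are three obstacles.

- **Competition between tasks.** At initialization, a neuron may prefer its task to the others by a factor close to one.
- **Higher-order terms.** The lowest Hermite degree ranks the tasks at first. The other degrees could overturn this ranking once the overlaps are large.
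- **Gradient noise.** The leading overlap travels from $d^{-1/2}$ to almost $1$, and the noise must be compared with the signal at every scale.

The original proof divides the trajectory into weak recovery, amplification and strong recovery, and controls the first two phases by coupled comparison sequences. This suggests two questions.

1. Can a single argument cover the whole trajectory?
2. For which target errors $\varepsilon$ does the guarantee hold?

### 1.1 Our Contributions

- In Section 3 we prove the theorem of [OSSW24] for the same algorithm, both activation classes and both penalties. We use a cone around $v_m$ whose aperture shrinks slowly as the overlap grows. Inside it, the population gradient is that of a quadratic form with a spectral gap. A single estimate then keeps the neuron in the cone and drives it towards $v_m$. Table 1 compares the two proofs.
- In Section 4 we show that the original rates fail once $1/\varepsilon$ exceeds every power of $\log d$, even for one task. The range of $\varepsilon$ in Theorem 1 therefore cannot be enlarged. This counterexample is not used in the proof of the theorem.

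| Step | [OSSW24] | This paper |
|---|---|---|
| Moments of the label | Expansion of Hermite products | Hypercontractivity |
| Non-orthogonality | Explicit orthonormalization | Norm of the Gram matrix |
| First layer | Three phases, comparison sequences, Bihari–LaSalle inequality | Lemmas 4 and 5 |
| Approximation | One discretization per activation class | One quadrature rule |
| Second layer | Data-dependent penalty | Explicit penalty, one $\ell_1$ bound |

*Table 1: Ingredients of the two proofs.*

### 1.2 Related Works

**Gradient-based learning.** The decomposition of spherical SGD into drift and martingale, and the step size scale $d^{-p/2}$, come from [BGJ21]. For orthonormal features, [SBH25] gives a Lyapunov argument for population gradient flow. The closest analysis to ours is [RL24], which also assumes orthonormal features. It tracks ratios in which the normalization cancels, exploits a gap between overlaps, and passes to SGD stage by stage through stochastic Gronwall lemmas. Other algorithms for orthogonal models are studied in [BGP24, RNWL25, ZXDF26], and the three-phase scheme is used again in [AS26].

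Our initialization lemma follows [OSSW24], including their use of shifted ReLU coefficients from [BES+23]. Representing a link as an integral over biases, and using it to certify the second layer, follows [DLS22, OSSW24].

**Power methods.** Ratios of overlaps are a standard tool for tensor power iteration [AGH+14, SV17], and [WA16] treats the two phases of that iteration together. We view the population dynamics as Oja's flow [Oja82] for a matrix that depends on the state, and we measure progress by a tangent as in [HP14]. Looking back to the last visit below a threshold is classical drift analysis [Haj82]. What we add is the narrowing cone, which lets these ideas cover the entire SGD trajectory for mixed Hermite degrees and non-orthogonal features.

## 2 Problem Setting

**Notations.** Let $h_i$ be the orthonormal Hermite polynomials. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_{L^k}$ for norms of random variables. Limits are taken as $d\to\infty$.

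Put $\ell=\log(d/\varepsilon)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ell$. "With high probability" means with probability at least $1-(\varepsilon/d)^C$ for a large constant $C$. We write $L$ for a sufficiently large constant power of $\ell$. It is chosen last, and the factors hidden in the lemmas do not depend on it.

### 2.1 Assumptions on Target Function

**Assumption 1 (Additive model).** The data are $x\sim\mathcal N(0,I_d)$ and $y=f_*(x)+\nu$, with independent noise $\nu\sim\mathcal N(0,\varsigma^2)$. In (1), $\|v_m\|=1$ and $f_m=\sum_{i=p}^q\alpha_{m,i}h_i$, where $p\ge3$, $\sum_i\alpha_{m,i}^2=1$ and $\alpha_{m,p}\ne0$. Set

$$C_p=\Big(\frac{\max_m|\alpha_{m,p}|}{\min_m|\alpha_{m,p}|}\Big)^{2/(p-2)}.$$

**Assumption 2 (Task diversity).** Let $\mu=\max_{m\ne m'}|\langle v_m,v_{m'}\rangle|$, with $\mu=0$ if $M=1$. Then $M\mu\le c_v$, where $c_v\le(\log d)^{-2}$.

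**Remark.**

- As in [OSSW24], the quantities $p$, $q$, $\varsigma$ and $1/\min_m|\alpha_{m,p}|$ are bounded by constants.
- The diversity condition is printed there as $M\le c_v\max\{\mu^{-1},\sqrt d\}$, which would allow identical features. Its formal lemmas assume both $M\mu\le c_v$ and $M\le c_v\sqrt d$, for a sufficiently small inverse polylogarithm $c_v$. We need only the first of these.

## 3 Complexity of Gradient-based Training

**Neural network architecture.** The student is $f_\Theta(x)=\frac1J\sum_{j=1}^Ja_j\sigma_j(\langle w_j,x\rangle+b_j)$.

**Assumption 3 (Activation function).** One of the following holds.

1. $\sigma_j=\sum_{i=p}^q\epsilon_{ij}\zeta_ih_i$, where the $\zeta_i>0$ are fixed and the $\epsilon_{ij}$ are independent and uniform on $\{-1,0,1\}$.
2. $\sigma_j=\mathrm{ReLU}$, and for each $m$ the nonzero coefficients $\alpha_{m,i}$ share one sign.

**Optimization procedure.** The algorithm is that of [OSSW24], with the factor $1/J$ absorbed into the step size. As in the appendix of that paper, the Phase I biases are random and $C_b$ is a sufficiently large polylogarithm. Any $C_b=\tilde O(1)$ exceeding a large constant times $\sqrt\ell$ will do.

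> **Algorithm 1.**
>
> *Initialization.* Independently draw $w_j^0\sim\mathrm{Unif}(\mathbb S^{d-1})$, $a_j\sim\mathrm{Unif}\{\pm1\}$ and $b_j^0\sim\mathrm{Unif}[-C_b,C_b]$.
>
> *Phase I.* For $0\le t<T_1$, take a fresh sample $(x^t,y^t)$ and set
> $$g_j^t=y^ta_j\sigma_j'(\langle w_j^t,x^t\rangle+b_j^0)\,(I-w_j^tw_j^{t\top})x^t,\qquad w_j^{t+1}=\frac{w_j^t+\eta^tg_j^t}{\|w_j^t+\eta^tg_j^t\|}.$$
>
> *Phase II.* Draw new biases $b_j\sim\mathrm{Unif}[-C_b,C_b]$, and let $\hat w_j=\pm w_j^{T_1}$ with independent uniform signs. On $T_2$ fresh samples, choose $\hat a$ to minimize the mean squared error plus $\lambda\|a\|_r^r$, where $r\in\{1,2\}$. Return $\hat\Theta=(\hat a_j,\hat w_j,b_j)_{j\le J}$.

**Theorem 1 ([OSSW24, Theorem 1]).** *Let $\varepsilon\in(0,1)$ be fixed, or more generally let $\varepsilon\ge1/\mathrm{polylog}(d)$. Suppose that Assumptions 1–3 hold, with $c_v$ a sufficiently small inverse power of $\log d$. Fix $\iota>0$ and take*

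$$J=\tilde\Theta(M^{C_p+1/2}\varepsilon^{-1}),\qquad T_1=\tilde\Theta(Md^{p-1}\vee Md\varepsilon^{-2}\vee M^{5/2}\varepsilon^{-3}),$$

$$T_2=\tilde\Theta(M^{C_p}\varepsilon^{-2})\ \text{ if }r=2,\qquad T_2=\tilde\Theta(M^{1+\iota}\varepsilon^{-2(1+\iota)})\ \text{ if }r=1.$$

*There are deterministic $\eta^t$ and $\lambda$ for which Algorithm 1 achieves $\mathbb E_x|f_*(x)-f_{\hat\Theta}(x)|\le\varepsilon$ with probability $1-o(1)$.*

We prove the following stronger form. Define

$$\delta_*=(\log d)^p\sqrt M\mu^{p-1},\qquad\text{so that}\qquad\delta_*\le(\log d)^pc_v^{p-1}M^{3/2-p}\le M^{-1/2}.\tag{2}$$

**Theorem 2.** *Under Assumptions 1–3, let $\varepsilon\in(0,1)$ satisfy $\varepsilon\ge L\delta_*$. The conclusion of Theorem 1 holds with the same $J$, with any $T_1$ between $\tilde\Theta(Md^{p-1}\vee Md\varepsilon^{-2})$ and $\mathrm{poly}(d/\varepsilon)$, and with any*

$$T_2\ge\tilde\Theta\big(M^{C_p}(\varepsilon^{-2}+\varsigma^2\varepsilon^{-4})\big)\ \text{ if }r=2,\qquad T_2\ge\tilde\Theta\big(M(\varepsilon^{-2}+\varsigma^2\varepsilon^{-4})\big)\ \text{ if }r=1.$$

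Theorem 1 follows at once. In its setting, (2) gives $\varepsilon\ge L\delta_*$, and $\varsigma^2\varepsilon^{-2}=\tilde O(1)$. The two extra features of Theorem 2 matter only for smaller $\varepsilon$.

- **Label noise.** If $\varsigma=0$, every rate in Theorem 2 is at least as good as the original one. If $\varsigma>0$, Section 4 shows that the original ridge rate must be increased. For LASSO with $\varepsilon\ge M^{-3/2}$, our total $T_1+T_2$ still fits within the original $T_1$.
- **Non-orthogonality.** The condition $\varepsilon\ge L\delta_*$ is empty for orthogonal features. It appears because $v_m$ need not be stationary: the other tasks can exert a pull of relative size $\sqrt M\mu^{p-1}$ there.

### 3.1 Outline of Theoretical Analysis

The proof consists of five lemmas, which are proved in Appendix B.

#### 3.1.1 Training of the first layer

Set

$$s=\frac{2\log\log d}{\log d},\qquad\theta=e^{-8s}C_p^{-1/2}.$$

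With this choice, $d^{-s/2}=1/\log d=o(s)$.

**Lemma 3 (Initialization).** *Let $N\ge L$ and $J\ge LM^{C_p}N$. With high probability there are disjoint sets $S_1,\dots,S_M$ of $N$ neurons each, chosen independently of the data and the Phase II biases, such that every $j\in S_m$ satisfies the following.*

- *(a) $d^{-1/2}\le\langle v_m,w_j^0\rangle\le d^{-1/2}\log d$, and $|\langle v_{m'},w_j^0\rangle|\le\theta\langle v_m,w_j^0\rangle$ for $m'\ne m$.*
- *(b) The Hermite coefficients $\beta_i$ of $a_j\sigma_j(\cdot+b_j^0)$ satisfy $\alpha_{m,i}\beta_i\ge0$ and $|\beta_i|\asymp1$ for $p\le i\le q$.*
- *(c) The sign drawn in Phase II is $+$. The activation $\sigma_j$ depends only on $m$, and is ReLU or has degree $q$.*

Neurons do not interact in Phase I, so we follow one neuron of $S_1$ and drop its index. Write $\kappa_m=\langle v_m,w\rangle$. On the sphere,

$$\mathbb E[y\,a\sigma(\langle w,x\rangle+b^0)]=M^{-1/2}\sum_{m,i}\alpha_{m,i}\beta_i\kappa_m^i.$$

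Differentiating along the sphere gives $\mathbb E[g\mid w]=M^{-1/2}\dot w$, where

$$\dot w=(I-ww^\top)Aw,\qquad A=\sum_m\Lambda_mv_mv_m^\top,\qquad\Lambda_m=\sum_{i=p}^qi\alpha_{m,i}\beta_i\kappa_m^{i-2}.\tag{3}$$

This is Oja's flow for $A=A(w)$, so we want $\Lambda_1$ to stay ahead of the other $\Lambda_m$. Let $\omega$ be the value of $\kappa_1$ at initialization. For $\kappa_1>0$, define

$$R_1(w)=\frac{\|w-\kappa_1v_1\|}{\kappa_1},\qquad R_m(w)=\frac{|\kappa_m|}{\theta\kappa_1}\Big(\frac{\kappa_1}{\omega\|w\|}\Big)^s\quad(m\ge2).$$

These ratios are scale-invariant, so the normalization step does not affect them. The first is the tangent of the angle to $v_1$. The others start at most $1$, and they define the narrowing cone

$$H=\{w\in\mathbb S^{d-1}:\ \kappa_1\ge\omega/2,\ \ R_m(w)\le e^{2s}\text{ for all }m\ge2\}.$$

The exponent $s$ is large enough to keep all competing overlaps small, even when $\kappa_1$ is of order one. It is also small enough for the spectral gap to pay for the narrowing.

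**Lemma 4 (Drift).** *Let $w\in H$. Then $\Lambda_1\gtrsim\kappa_1^{p-2}$, and*

$$\langle\nabla\log R_m(w),\dot w\rangle\le-s\Lambda_1$$

*for every $m\ge2$ with $R_m\ge1$. The same holds for $m=1$ if $R_1$ is positive and at least $\delta_*$.*

Thus each ratio drifts downwards whenever it is above its threshold. A martingale bound transfers this to SGD.

**Lemma 5 (SGD).** *Let $\underline\kappa\in[d^{-1/2},1]$, $\rho\in[1,e^s]$ and $\delta\in(0,1]$, with $\delta\ge\delta_*$. Start from a unit vector with $\kappa_1\ge\underline\kappa\vee\omega$ and $R_m\le\rho$ for all $m\ge2$. Run $T$ steps of size $\eta$, where*

$$\eta=\frac{\underline\kappa^{p-2}\delta^2}{Ld\sqrt M},\qquad\frac{L^2Md}{\underline\kappa^{2(p-2)}\delta^2}\le T\le\mathrm{poly}(d/\varepsilon).$$

*With high probability, the last iterate has $\kappa_1>0$, $R_1\le e^s\delta$ and $R_m\le e^s\rho$ for all $m\ge2$.*

The schedule uses two step sizes, and we apply this lemma once for each.

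#### 3.1.2 Training of the second layer

Write $\varphi_j(x)=\sigma_j(\langle\hat w_j,x\rangle+b_j)$, $c=a/J$ and $f_c=\sum_jc_j\varphi_j$.

**Lemma 6 (Approximation).** *Let $L\le N\le\mathrm{poly}(d/\varepsilon)$ and $\delta\le M^{-1/2}$. Suppose that $\|\hat w_j-v_m\|\le2\delta$ for all $m$ and $j\in S_m$. With probability $1-o(1)$ over the new biases, there is $c^*$ with*

$$\|f_{c^*}-f_*\|_{L^2}=\tilde O(\delta+\sqrt M/N),\qquad\|c^*\|_1=\tilde O(\sqrt M),\qquad\|c^*\|_2=\tilde O(N^{-1/2}).$$

The norm $|c|:=J^{1-1/r}\|c\|_r$ dominates $\|c\|_1$ for both values of $r$. One argument therefore covers ridge and LASSO.

**Lemma 7 (Regression).** *Fix the features. Suppose that $\|f_{c^*}-f_*\|_{L^2}=o(\varepsilon)$ and $|c^*|\le\Gamma$, where $\Gamma\ge1$. Take $\lambda=\varepsilon^2/(16J\Gamma^r)$ and $T_2\ge L\Gamma^2(\varepsilon^{-2}+\varsigma^2\varepsilon^{-4})$. Then $\|f_{\hat\Theta}-f_*\|_{L^1}\le\varepsilon$ with probability $1-o(1)$.*

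## 4 Lower Bound for Small Target Error

One might read the rates of Theorem 1 as holding uniformly in $\varepsilon$. Under that reading the statement is false.

**Proposition 8.** *Let $M=1$, $f_1=h_p$, $\varsigma=1$, $\sigma_j=\mathrm{ReLU}$ and $r=2$. Suppose that $\varepsilon\ge d^{-1/2}$ and that $1/\varepsilon$ grows faster than every power of $\log d$. Take $J,T_1,T_2$ as in Theorem 1, with any polylogarithmic factors, and take any deterministic step sizes. With probability $1-o(1)$, the error $\|f_{\hat\Theta}-f_*\|_{L^1}$ exceeds $\varepsilon$ simultaneously for all $\lambda>0$.*

The reason is that neurons which never localize can still fit the label noise, and a penalty strong enough to suppress them also suppresses the signal. In [OSSW24, Appendix B.8], this effect is missed when Hoeffding's inequality is applied to $\sum_t(f_{a^*}-f_{\hat a})(x^t)\nu^t$, although $\hat a$ depends on the noise. Appendix C proves the proposition.

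## 5 Conclusion and Future Directions

Localization in the additive model follows from a spectral gap that persists along the whole trajectory. Three questions remain for errors below every inverse polylogarithm. We have not determined the optimal power of $\varepsilon$ for ridge with label noise, whether LASSO needs the extra noise term, or whether $\varepsilon\ge L\delta_*$ is necessary. The statistical query lower bounds of [OSSW24] are separate results, which we have not revisited.

## References

- [AGH+14] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.
- [AS26] R. Awano, T. Suzuki. The mechanism of weak-to-strong generalization: feature elicitation from latent knowledge. arXiv:2605.12908.
- [BES+23] J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu. Learning in the presence of low-dimensional structure: a spiked random matrix perspective. *NeurIPS*, 2023.
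- [BGJ21] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
- [BGP24] G. Ben Arous, C. Gerbelot, V. Piccolo. Stochastic gradient descent in high dimensions for multi-spiked tensor PCA. arXiv:2410.18162.
- [DLS22] A. Damian, J. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. *COLT*, 2022.
- [Haj82] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.
- [HP14] M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. *NeurIPS*, 2014.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [Oja82] E. Oja. Simplified neuron model as a principal component analyzer. *J. Math. Biol.*, 1982.
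- [OSSW24] K. Oko, Y. Song, T. Suzuki, D. Wu. Learning sum of diverse features: computational hardness and efficient gradient-based training for ridge combinations. arXiv:2406.11828.
- [Rio09] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22, 146–163, 2009.
- [RL24] Y. Ren, J. Lee. Learning orthogonal multi-index models: a fine-grained information exponent analysis. arXiv:2410.09678.
- [RNWL25] Y. Ren, E. Nichani, D. Wu, J. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.
- [SBH25] B. Şimşek, A. Bendjeddou, D. Hsu. Learning Gaussian multi-index models with gradient flow: time complexity and directional convergence. *AISTATS*, 2025.
- [SV17] V. Sharan, G. Valiant. Orthogonalized ALS: a theoretically principled tensor decomposition algorithm for practical use. arXiv:1703.01804.
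- [WA16] Y. Wang, A. Anandkumar. Online and differentially-private tensor decomposition. arXiv:1606.06237.
- [ZXDF26] M. Zhou, W. Xu, S. Du, M. Fazel. Learning orthogonal multi-index models beyond small initialization: incremental learning, competitive dynamics and symmetry. arXiv:2609.10879.

## A Preliminaries

We use four standard facts. Here $k\ge2$.

- **(F1)** For unit vectors $u,v$, we have $\mathbb E[h_i(\langle u,x\rangle)h_j(\langle v,x\rangle)]=\mathbf 1_{i=j}\langle u,v\rangle^i$ [OD14].
- **(F2)** A polynomial $f$ of degree $q$ in Gaussian variables satisfies $\|f\|_{L^k}\le(k-1)^{q/2}\|f\|_{L^2}$ [OD14].
- **(F3)** Martingale differences satisfy $\|\sum_t\xi_t\|_{L^k}^2\le(k-1)\sum_t\|\xi_t\|_{L^k}^2$ [Rio09].
- **(F4)** Let $\mathbb E_n$ be the average over $n$ i.i.d. samples, and let $\epsilon_t$ be independent uniform signs. Symmetrization and contraction [LT91] give
$$\mathbb E\sup_{f\in\mathcal F}\big|\mathbb E_n|f|-\mathbb E|f|\big|\le4\,\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_t\epsilon_tf(x^t)\Big|.$$

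Let $V$ have columns $v_m$. Bounding row sums gives $\|V^\top V-I\|\le M\mu<1$. Hence $M\le d$, and

$$\sum_m\langle v_m,u\rangle^2\le(1+M\mu)\|u\|^2\quad\text{for all }u.\tag{4}$$

Write $X\prec B$ if $\|X\|_{L^k}=\tilde O(B)$ whenever $k=O(\ell)$. By Markov's inequality, this implies $|X|=\tilde O(B)$ with high probability. Such bounds multiply, by Hölder's inequality, and they survive maxima over $\mathrm{poly}(d/\varepsilon)$ variables. By (F3), a sum of $n$ martingale differences that are each $\prec B$ is $\prec B\sqrt n$.

By (F1), $\|f_*\|_{L^2}^2\le1+M\mu$. So (F2) gives $f_*\prec1$ and $y\prec1$. The activations and their derivatives grow polynomially, and $C_b=\tilde O(1)$. Therefore, conditionally on the current parameters,

$$\varphi_j\prec1,\qquad\langle v_m,g\rangle\prec1,\qquad\|g\|\prec\sqrt d.\tag{5}$$

## B Proof of Gradient-based Training

### B.1 Initialization

**Proof of Lemma 3.** Since $\theta<1$, no neuron satisfies (a) for two tasks. By the Chernoff bound, it suffices to show that one neuron satisfies (a)–(c) for $m=1$ with probability $\tilde\Omega(M^{-C_p})$.

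Generate $w^0$ by normalizing a standard Gaussian vector $\xi v_1+u$, where $u\perp v_1$. Put $\tau=\sqrt{2\log(8M)}$. With probability at least $1/2$,

$$\max_m|\langle v_m,u\rangle|\le\tau\qquad\text{and}\qquad\tfrac12\sqrt d\le\|u\|\le\tfrac32\sqrt d.$$

Let $\xi_0=\tau/(\theta-\mu)$, so that $2\le\xi_0=O(\sqrt{\log d})$. If also $\xi\in[\xi_0,\xi_0+1/\xi_0]$, then $\mu\xi+\tau\le\theta\xi$, and (a) follows. This independent event has probability

$$\gtrsim\xi_0^{-1}e^{-\xi_0^2/2}=\xi_0^{-1}(8M)^{-C_p-O(s)}=\tilde\Omega(M^{-C_p}),$$

because $M^s\le d^s=\log^2d$.

Conditions (b) and (c) are independent of $w^0$. They hold with probability $\Omega(1/C_b)$, as follows. In the polynomial case, take $a=1$, take $\epsilon_{ij}\in\{\pm1\}$ with $\epsilon_{ij}\alpha_{1,i}\ge0$, and take $|b^0|$ below a small constant. Then (b) holds by continuity in $b^0$.

For ReLU, two Gaussian integrations by parts give

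$$\beta_i=\frac{a\,e^{-(b^0)^2/2}\,h_{i-2}(-b^0)}{\sqrt{2\pi i(i-1)}}.$$

Take $a$ to be the common sign of the $\alpha_{1,i}$, and take $-b^0$ in a fixed unit interval to the right of all roots of $h_1,\dots,h_{q-2}$. ∎

### B.2 Drift of the Ratios

**Proof of Lemma 4.** By (b), every term of $\Lambda_1$ is nonnegative. So $\Lambda_1\ge p|\alpha_{1,p}\beta_p|\kappa_1^{p-2}\gtrsim\kappa_1^{p-2}$.

*The gap.* By (a), $\omega^s\asymp1/\log d$. For $m\ge2$, the definition of $H$ gives

$$|\kappa_m|\le e^{3s}\theta\kappa_1\le\kappa_1\qquad\text{and}\qquad|\kappa_m|\le e^{2s}\omega^s=o(s).$$

The second bound makes the terms with $i>p$ in $\Lambda_m$ negligible. Since $C_p^{1/2}e^{3s}\theta=e^{-5s}$, the first bound then gives

$$|\Lambda_m|\le(1+o(s))\Big(\frac{C_p^{1/2}|\kappa_m|}{\kappa_1}\Big)^{p-2}\Lambda_1\le(1-4s)\Lambda_1.\tag{6}$$

By (4), it follows that $|w^\top Aw|\le(1+M\mu)\Lambda_1$.

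Next, (3) and (6) give

$$\dot\kappa_m:=\langle v_m,\dot w\rangle=(\Lambda_m-w^\top Aw)\kappa_m+O(M\mu\Lambda_1\kappa_1).$$

If $m=1$ or $R_m\ge1$, then $\kappa_1/|\kappa_m|\lesssim\omega^{-s}\lesssim\log d$. As $M\mu\log d=o(s)$, for these $m$ we obtain

$$\dot\kappa_m/\kappa_m=\Lambda_m-w^\top Aw+o(s)\Lambda_1.\tag{7}$$

*The case $m\ge2$.* By (6) and (7), the derivative of $\log R_m$ is

$$\frac{\dot\kappa_m}{\kappa_m}-(1-s)\frac{\dot\kappa_1}{\kappa_1}=\Lambda_m-(1-s)\Lambda_1-s\,w^\top Aw+o(s)\Lambda_1\le(-2s+o(s))\Lambda_1.$$

*The case $m=1$.* Let $z=w-\kappa_1v_1$ and $z_m=\langle v_m,z\rangle$. By (3) and (7), the derivative of $\log R_1$ is

$$\frac{\langle z,\dot w\rangle}{\|z\|^2}-\frac{\dot\kappa_1}{\kappa_1}=\frac1{\|z\|^2}\sum_{m\ge2}\Lambda_m\kappa_mz_m-(1+o(s))\Lambda_1.\tag{8}$$

For $m\ge2$ we have $|\kappa_m-z_m|\le\mu\kappa_1$. So either $|z_m|\ge(1-s)|\kappa_m|$ or $|\kappa_m|\le\mu\kappa_1/s$. In both cases, (6) yields

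$$|\Lambda_m\kappa_m|\le\big[(1-3s)|z_m|+O((\mu/s)^{p-1})\big]\Lambda_1.$$

By (4) and Cauchy–Schwarz, (8) is at most

$$\Big[-3s+o(s)+O\Big(\frac{\sqrt M(\mu/s)^{p-1}}{\|z\|}\Big)\Big]\Lambda_1.$$

Finally, $\|z\|=R_1/\sqrt{1+R_1^2}\ge\delta_*/2$. The last term in the bracket is therefore $O(s\,(s\log d)^{-p})=o(s)$. ∎

### B.3 From Drift to SGD

**Proof of Lemma 5.** Count time from the start of the run. Let $\tau$ be the first time at which $\kappa_1$ is below half its starting value, or $R_m>e^{2s}$ for some $m\ge2$. Before $\tau$, the iterate lies in $H$ and $\Lambda_1\gtrsim\underline\kappa^{p-2}$.

Set the thresholds $\rho_1=\delta$ and $\rho_m=\rho$ for $m\ge2$. For a small constant $c_0>0$, put

$$B=\frac{\eta\sqrt d}\delta,\qquad\gamma=\frac{c_0s\eta\underline\kappa^{p-2}}{\sqrt M}.$$

The choices of $\eta$ and $T$ give

$$B\le1/L,\qquad B^2/\gamma=1/(c_0sL),\qquad\gamma T\ge c_0sL.\tag{9}$$

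*Size of one step.* Write $R_m=\|P_mw\|/D_m$, where

$$P_1=I-v_1v_1^\top,\quad D_1=\kappa_1,\qquad P_m=v_mv_m^\top,\quad D_m=\theta\omega^s\kappa_1^{1-s}\|w\|^s\quad(m\ge2).$$

Before $\tau$, every $D_m$ is $\gtrsim d^{-1/2}$. Also $\|P_1w\|\vee\delta\kappa_1\ge\delta/2$, since $\|P_1w\|^2+\kappa_1^2=1$. Fix $m$. By (5), each step before $\tau$ satisfies

$$Z:=\frac{\eta\|P_mg\|}{\|P_mw\|\vee\rho_mD_m}+\frac{\eta|\langle v_1,g\rangle|}{\kappa_1}+\eta\|g\|\prec B.$$

With high probability, $Z=\tilde O(B)=o(s)$ at all these steps. In particular, $\kappa_1$ stays positive.

Call a step before $\tau$ *active* if it starts with $R_m\ge\rho_m$. By scale invariance, the next value of the ratio is $R_m(w+\eta g)$. An inactive step therefore ends with

$$R_m\le(1+O(Z))\rho_m\le e^{s/2}\rho_m.\tag{10}$$

*Runs of active steps.* Apply the expansion

$$\log\|u+\Delta\|=\log\|u\|+\frac{\langle u,\Delta\rangle}{\|u\|^2}+O\Big(\frac{\|\Delta\|^2}{\|u\|^2}\Big),\qquad\|\Delta\|\le\tfrac12\|u\|,$$

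to $u=P_mw$, $\kappa_1v_1$ and $w$. An active step changes $\log R_m$ by $X+O(Z^2)$, where $X=\eta\langle\nabla\log R_m(w),g\rangle$ satisfies $|X|\le Z$. By Lemma 4, the conditional mean of $X$ is at most $-2\gamma$.

Center $X$ conditionally at active steps, and replace it by zero at all other steps. This gives martingale differences that are $\prec B$. Apply (F3) to each time interval, and take a union bound over all intervals and all $m$. With high probability, any $n$ consecutive active steps change $\log R_m$ by at most

$$-2\gamma n+\tilde O(B\sqrt n+B^2n)\le-\gamma n+\tilde O(B^2/\gamma)\le-\gamma n+s/2.\tag{11}$$

Here we used the AM–GM inequality and (9).

*Conclusion.* For $t\le\tau\wedge T$, look back to the last inactive step, if there is one. By (10) and (11),

$$R_m(w^t)\le e^s\max\{\rho_m,\ e^{-\gamma t}R_m(w^0)\}\quad\text{for all }m.\tag{12}$$

For $m\ge2$, this is at most $e^s\rho\le e^{2s}$. For $m=1$, the identity $\kappa_1=(1+R_1^2)^{-1/2}$ gives

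$$\kappa_1(w^t)\ge e^{-s}\min\{2^{-1/2},\kappa_1(w^0)\}\ge\kappa_1(w^0)/2.$$

Thus $t\ne\tau$, and so $\tau>T$. Since $R_1(w^0)\le\sqrt d$, (9) gives $e^{-\gamma T}R_1(w^0)\le\delta$. Now (12) at $t=T$ is the claim. ∎

### B.4 Expressivity of the Trained Features

**Proof of Lemma 6.** Let $\sigma$ be the common activation of $S_m$.

*Integral representation.* There is a function $\psi_m$ with $\sup|\psi_m|=\tilde O(1)$ such that

$$\tilde f_m(z):=\int_{-C_b}^{C_b}\psi_m(b)\sigma(z+b)\,db\qquad\text{satisfies}\qquad\|\tilde f_m-f_m\|_{L^2}\le1/N.$$

If $\sigma$ has degree $q$, the integral equals $\sum_{i\le q}\frac{\sigma^{(i)}(z)}{i!}\int\psi_m(b)b^i\,db$. The derivatives $\sigma^{(i)}$ form a basis of the polynomials of degree at most $q$. A polynomial $\psi_m$ of degree at most $q$, restricted to $[-1,1]$, can have any prescribed moments of orders $0,\dots,q$. So we can arrange $\tilde f_m=f_m$.

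For ReLU, let $\tilde f_m$ be $f_m$ times a smooth cutoff that equals $1$ on $[-C_b+1,C_b-1]$ and vanishes outside $[-C_b,C_b]$. Take $\psi_m(b)=\tilde f_m''(-b)$. Taylor's formula gives the representation, and the Gaussian tail bound gives the error.

*Quadrature.* For $b\in[-C_b,C_b]$, let $j(b)\in S_m$ be the neuron whose bias is nearest to $b$. Define

$$c_j^*=M^{-1/2}\int_{\{b:\,j(b)=j\}}\psi_m(b)\,db\quad(j\in S_m),$$

and set all other coefficients to zero. An interval of length $CC_b\ell/N$ in $[-C_b,C_b]$ contains no bias from $S_m$ with probability at most $e^{-C\ell/2}$. So with high probability, $|b-b_{j(b)}|=\tilde O(1/N)$ for all $b$ and $m$. Then $|c_j^*|=\tilde O(1/(N\sqrt M))$, which gives both norm bounds.

The map $(w,b)\mapsto\sigma(\langle w,\cdot\rangle+b)$ is $\tilde O(1)$-Lipschitz into $L^2$ for $\|w\|\le1$ and $|b|\le C_b$. Hence $f_{c^*}$ is within $\tilde O(\sqrt M/N)$ of

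$$G=M^{-1/2}\sum_mG_m,\qquad G_m(x)=\int_{-C_b}^{C_b}\psi_m(b)\sigma(\langle\hat w_{j(b)},x\rangle+b)\,db.$$

*Fluctuation of $G$.* As functions of the biases, the $G_m$ are independent. Each is always within $\tilde O(\delta)$ of the fixed function $\tilde f_m(\langle v_m,\cdot\rangle)$. Their variances add, so $\mathbb E\|G-\mathbb EG\|_{L^2}^2=\tilde O(\delta^2)$. By Markov's inequality, $\|G-\mathbb EG\|_{L^2}=\tilde O(\delta)$ with probability $1-o(1)$.

*Mean of $G$.* By symmetry, $j(b)$ is uniform on $S_m$ for each $b$. So $\mathbb EG$ is an average of functions $M^{-1/2}\sum_m\tilde f_m(\langle u_m,\cdot\rangle)$, where the $u_m$ are unit vectors with $\|u_m-v_m\|\le2\delta$. Replacing $\tilde f_m$ by $f_m$ costs at most $\sqrt M/N$. By (F1), the remaining squared distance to $f_*$ is

$$\frac1M\sum_{i=p}^q\Big\|\sum_m\alpha_{m,i}(u_m^{\otimes i}-v_m^{\otimes i})\Big\|_F^2.\tag{13}$$

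Telescope $u_m^{\otimes i}-v_m^{\otimes i}$ into $i$ terms. Up to the order of its factors, each term is $u_m\otimes Y_m$ or $v_m\otimes Y_m$, with $\|Y_m\|_F\le2\delta$. The matrices with columns $u_m$ and $v_m$ both have norm at most $\|V\|+2\delta\sqrt M\le4$. Each of the $i$ resulting sums over $m$ thus has norm at most $8\delta\sqrt M$. So (13) is $O(\delta^2)$. ∎

### B.5 Fitting the Second Layer

**Proof of Lemma 7.** Let $n=T_2$, $\varepsilon_0=\varepsilon/4$ and $\varphi_0=f_*$. We first show that, with probability $1-o(1)$,

$$\max_j|\mathbb E_n[\nu\varphi_j]|=\tilde O\Big(\frac\varsigma{\sqrt n}\Big),\qquad\big|(\mathbb E_n-\mathbb E)|f_c-f_*|\big|=\tilde O\Big(\frac{1+\|c\|_1}{\sqrt n}\Big)\ \text{ for all }c.\tag{14}$$

The first bound follows from (5) and (F3). For the second, $(f_c-f_*)/(1+\|c\|_1)$ lies in the convex hull of $\pm\varphi_0,\dots,\pm\varphi_J$. For this class, the right side of (F4) is $4\,\mathbb E\max_j|\frac1n\sum_t\epsilon_t\varphi_j(x^t)|=\tilde O(n^{-1/2})$. Markov's inequality now gives (14).

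Markov's inequality also gives $\mathbb E_n(f_{c^*}-f_*)^2\le\varepsilon_0^2$ with probability $1-o(1)$. By the choice of $n$, the first quantity in (14) is at most $\varepsilon_0^2/(4\Gamma)$.

The penalty equals $\varepsilon_0^2(|c|/\Gamma)^r$. Put $e=f_{\hat c}-f_*$ and $u=|\hat c|/\Gamma$. Comparing the objective at $\hat c$ and $c^*$ yields

$$\mathbb E_ne^2+\varepsilon_0^2u^r\le2\varepsilon_0^2+2\,\mathbb E_n[\nu(f_{\hat c}-f_{c^*})]\le\varepsilon_0^2\,\frac{5+u}2.$$

Hence $u\le5$ and $\mathbb E_ne^2\le5\varepsilon_0^2$. By (14), $\mathbb E|e|\le\sqrt5\,\varepsilon_0+\tilde O(\Gamma/\sqrt n)\le\varepsilon$. ∎

**Proof of Theorem 2.** Take

$$N=\lceil L\sqrt M/\varepsilon\rceil,\qquad J=\lceil LM^{C_p}N\rceil,\qquad\delta=(\varepsilon/L)\wedge M^{-1/2}.$$

Then $\delta\ge\delta_*$, by the hypothesis and (2). Apply Lemma 5 twice to each neuron supplied by Lemma 3.

1. Use $\underline\kappa=d^{-1/2}$, $\rho=1$ and accuracy $1$. After $\lceil L^2Md^{p-1}\rceil$ steps, all ratios are at most $e^s$. In particular, $\kappa_1\ge1/2$.
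2. Use $\underline\kappa=1/2$, $\rho=e^s$ and accuracy $\delta$ for the remaining steps. This needs $O(L^2Md\delta^{-2})=\tilde O(Md\varepsilon^{-2}\vee M^2d)$ steps, and $M^2d\le Md^{p-1}$.

The schedule is the same for every neuron. The distance between two unit vectors at an acute angle is at most the tangent of that angle. So a union bound gives $\|\hat w_j-v_m\|\le2\delta$ for all $m$ and $j\in S_m$.

Lemma 6 now supplies $c^*$ with error $\tilde O(\varepsilon/L)=o(\varepsilon)$. Apply Lemma 7, with $\Gamma^2=\tilde\Theta(M)$ if $r=1$ and $\Gamma^2=\tilde\Theta(J/N)=\tilde\Theta(M^{C_p})$ if $r=2$. ∎

## C Proof of the Lower Bound

**Proof of Proposition 8.** Here $J=\tilde\Theta(\varepsilon^{-1})$ and $n=T_2=\tilde\Theta(\varepsilon^{-2})$. Rescale $\lambda$ so that the penalty is $\lambda\|c\|^2$. Every event used below has probability $1-o(1)$ and does not depend on $\lambda$.

*Frozen neurons.* Let $S$ consist of the first $K=\lceil\varepsilon^{-1/2}\rceil$ neurons with $b_j^0\le-C_b/2$ and $|b_j|\le1$. They exist because each neuron qualifies with probability $1/(4C_b)$. By the Gaussian tail bound, none of them fires in Phase I, so $\hat w_j=\pm w_j^0$. The vectors $\pm w_j^0$, $j\in S$, are uniform, mutually independent, and independent of the other neurons. Thus

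$$|\langle\hat w_j,\hat w_l\rangle|=\tilde O(d^{-1/2})\qquad(j\in S,\ l\ne j).\tag{15}$$

Let $P$ project onto the orthogonal complement of $v_1$ and all $\hat w_l$ with $l\notin S$. The Gram matrix of $(P\hat w_j)_{j\in S}$ has diagonal entries $1-\tilde O(J/d)$ and off-diagonal entries $\tilde O(d^{-1/2})$. Since $K\lesssim d^{1/4}$, its eigenvalues are $1+o(1)$.

Suppose that $e=f_{\hat c}-f_*$ satisfies $\|e\|_{L^1}\le\varepsilon$ for some $\lambda>0$.

*Step 1: $\lambda=\tilde O(1)$.* The optimality condition is $\lambda\hat c_j=\mathbb E_n[(\nu-e)\varphi_j]$. All sampled feature values are $\tilde O(1)$, so (14) gives $\lambda|\hat c_j|=\tilde O(\varepsilon)(1+\|\hat c\|_1)$. Summing over $j$ gives $\lambda\|\hat c\|_1=\tilde O(1+\|\hat c\|_1)$. On the other hand, $\|f_{\hat c}\|_{L^1}\ge\|h_p\|_{L^1}-\varepsilon$ forces $\|\hat c\|_1=\tilde\Omega(1)$. The claim follows.

*Step 2: $\|\hat c_S\|\lesssim\varepsilon$.* Let $F=\mathbb E[e\mid Px]-\mathbb Ee$. Only the neurons in $S$ contribute to $F$, and

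$$\nabla F=\sum_{j\in S}\hat c_j\pi_j(x)P\hat w_j,$$

where $\pi_j\in[0,1]$ is the conditional probability that neuron $j$ fires. So $F$ is $O(\|\hat c_S\|)$-Lipschitz. A centered $1$-Lipschitz function of a standard Gaussian vector has $L^4$ norm $O(1)$ [LT91]. Hence $\|F\|_{L^4}\lesssim\|\hat c_S\|$.

Since $|b_j|\le1$, we have $\mathbb E\pi_j\gtrsim1$. Thus $\|F\|_{L^2}\ge\|\mathbb E[xF]\|=\|\mathbb E\nabla F\|\gtrsim\|\hat c_S\|$. Hölder's inequality $\|F\|_{L^2}^3\le\|F\|_{L^1}\|F\|_{L^4}^2$ now gives $\|\hat c_S\|\lesssim\|F\|_{L^1}\le2\varepsilon$.

*Step 3: $\|\hat c_S\|=\tilde\Omega(\varepsilon^{3/4})$.* Let $\Phi\in\mathbb R^{n\times J}$ be the feature matrix and $\mathbf y$ the label vector. Put $\Sigma=\Phi^\top\Phi/n$ and $W_\lambda=\Phi(\Sigma+\lambda I)^{-1}/n$, so that $\hat c=W_\lambda^\top\mathbf y$. By (15), (F1) and (F3),

$$\Sigma_{lj}=\mathbb E\varphi_l\,\mathbb E\varphi_j+\mathbf 1_{l=j}\operatorname{Var}\varphi_j+\tilde O(\varepsilon)\qquad(j\in S,\ l\le J).$$

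Let $E$ be the $(K-1)$-dimensional space of vectors $u$ supported on $S$ with $\sum_ju_j\mathbb E\varphi_j=0$. For a unit vector $u\in E$, the vector $\Sigma u$ is within $\tilde O(\varepsilon\sqrt{JK})=o(1)$ of $(u_j\operatorname{Var}\varphi_j)_j$. Hence $m_1=u^\top\Sigma u$ and $m_2=\|\Sigma u\|^2$ are both $\Theta(1)$. Jensen's inequality for $t\mapsto(t+\lambda)^{-2}$, in an eigenbasis of $\Sigma$, gives

$$n\|W_\lambda u\|^2=u^\top\Sigma(\Sigma+\lambda I)^{-2}u\ge\frac{m_1}{(m_2/m_1+\lambda)^2}\gtrsim\frac1{(1+\lambda)^2}.$$

Let $\Pi_\lambda$ project onto $W_\lambda E$. Choosing $u$ with $W_\lambda u$ parallel to $\Pi_\lambda\mathbf y$ yields

$$\|\hat c_S\|\ge\langle W_\lambda u,\mathbf y\rangle\gtrsim\frac{\|\Pi_\lambda\mathbf y\|}{(1+\lambda)\sqrt n}.\tag{16}$$

Condition on everything except the Phase II noise. For fixed $\lambda$, the vector $\Pi_\lambda\mathbf y$ is a shifted standard Gaussian in dimension $K-1$. Bounding its density shows that $\|\Pi_\lambda\mathbf y\|\gtrsim\sqrt K$, except with probability $e^{-K}$.

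To cover all $\lambda$, note that each entry of $\Pi_\lambda$ is a rational function of $\lambda$ of degree $O(JK)$, bounded by $1$. Its total variation on $(0,\infty)$ is therefore $O(JK)$. So the curve $\lambda\mapsto\Pi_\lambda$ has a $1/d$-net of size $\mathrm{poly}(d)$. Since $\|\mathbf y\|\le d$ and $K/\log d\to\infty$, a union bound gives $\inf_\lambda\|\Pi_\lambda\mathbf y\|\gtrsim\sqrt K$.

Step 1 and (16) now give $\|\hat c_S\|=\tilde\Omega(\sqrt{K/n})=\tilde\Omega(\varepsilon^{3/4})$. This contradicts Step 2, because $\varepsilon^{-1/4}$ exceeds every power of $\log d$. ∎
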